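# A\*MCTS Revisited: A Short Proof of the Search Guarantee Using Path Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A\*MCTS (Anonymous, n.d.) searches a decision tree with the help of a noisy value network. Its main theorem says that it finds the optimal value with probability $1-\beta$, and gives a formula for the expected number of network calls. We derive both the correctness of the search and its exact cost from one inequality, whose proof takes three sentences. The only probability estimate concerns the $D$ internal states of the optimal path, so a weaker condition on the exploration bonus suffices. The same inequality gives the policy-network and approximate versions of the theorem. As in the original argument, the cost is computed on an event of probability at least $1-\beta$. We show that this restriction is necessary: the unconditional mean can be exponential in $D$ when the formula is linear in $D$.

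## 1 Introduction

Tree search guided by value and policy networks is central to modern game-playing programs (Silver et al., 2017). To study it mathematically, Anonymous (n.d.), henceforth *the original paper*, models network outputs as true values plus noise and introduces a best-first algorithm called A\*MCTS. Theorem 1 of that paper is its basic guarantee, and its other three theorems adapt that result.

The original proof has three parts. A union bound controls the error at every state of the tree. An argument by contradiction shows that the answer is optimal. Finally, the cost is read off from a criterion for which states are expanded. This criterion is stated without a derivation, and an exact count needs both of its directions.

We assign to each state the lowest priority on its path from the root. By this measure, *a state that the search selects never ranks below a state that it leaves unexpanded*. Correctness and both directions of the criterion are instances of this one comparison. The whole proof is Appendix 8.1. It uses no outside result, no argument by contradiction, and no control of the noise off the optimal path.

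## 2 Background and Related Work

The analysis of A\* begins with Hart et al. (1968), who observed that the queue always contains a state of an optimal path. The textbook treatment (Pearl, 1984) goes on to prove optimality, a necessary condition for expansion and a sufficient condition for expansion as separate results. Together these would complete the original proof. We know of no other proof written for A\*MCTS.

The closest work to ours is Dechter & Pearl (1985). They analyze general best-first search through the worst score along a path, with the minimax of that score in the role of the optimal cost. Our inequality (3) is a form of their principle for trees, and the idea of using path minima is taken from them. It is also known that optimality does not require an optimistic heuristic at every state; see Karpas & Domshlak (2012).

On the probabilistic side, Huyn et al. (1980) study the expected number of A\* expansions on a uniform tree with independent heuristic errors. Summing expansion probabilities over states goes back at least to that work. For a recent study of how tie-breaking affects expansion counts, see Fukunaga (2026).

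The ingredients of our proof are therefore classical. The simplification consists in reducing all four A\*MCTS guarantees to one comparison and proving it directly.

## 3 Preliminaries and Summary of Contributions

The states form a complete $K$-ary tree of depth $D\ge1$ with root $s_0$, where $K\ge2$. Write $d(s)$ for the depth of $s$. Each leaf $l$ has a reward $V_l$, and $V_s$ is the largest reward below $s$. The largest reward overall, $V^*$, belongs to a unique leaf $l^*$. The path from $s_0$ to $l^*$ is the *optimal path*. Rewards are fixed; random rewards independent of the noise are handled by conditioning on them.

The value network returns $U_s=V_s+X_s$. The errors are independent, $X_s$ has the law of a variable $X_{d(s)}$, and $X_s=0$ at leaves. Given $\beta\in(0,1)$, the original paper uses bonuses with $c_D=0$ and

$$\mathbb P(|X_d|>c_d)\le \frac{\beta}{DK^d}\qquad(0\le d<D).\tag{1}$$

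| Notation | Meaning |
|---|---|
| $f(s)=U_s+c_{d(s)}$ | priority of $s$; at a leaf, its reward |
| $m(s)$ | minimum of $f$ on the path from $s_0$ to $s$, endpoints included |
| $\Delta_s=V^*-V_s$ | gap of $s$ |
| $\mathcal O$ | set of internal states off the optimal path |
| $N$ | number of value-network calls, omitting the one at the root as the original count does |

*Table 1: Notation.*

The event in the original Theorem 1 is that $\Delta_t-X_t-c_{d(t)}\le0$ for $t=s$ and for every ancestor $t$ of $s$. This says exactly that $m(s)\ge V^*$. The original formula for the expected cost is therefore

$$F=KD+K\sum_{s\in\mathcal O}\mathbb P\big(m(s)\ge V^*\big).\tag{2}$$

### 3.1 Main Contributions

- Section 4 gives the main theorem under a weaker hypothesis than (1), and then its policy-network version.
- Section 5 gives both approximate versions, with a slack term removed from the original bounds.
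- Section 6 shows that the cost statement must be restricted to a good event.

Proofs are in the Appendix. The proof of the main theorem depends on none of the later material.

## 4 Exact Search

**Algorithm 1** (A\*MCTS with a value network; Anonymous, n.d.). Begin with $s_0$ in the queue and repeat the following round.

1. *Select* a queued state $s$ of highest priority $f(s)$.
2. If $s$ is a leaf, stop. Return $U_s$ and the first action on the path to $s$.
3. Otherwise *expand* $s$: remove it from the queue, evaluate its $K$ children, and insert them.

The original paper leaves ties unspecified. We let an internal state win a tie against a leaf, and break other ties arbitrarily. For noise without atoms, such as Gaussian noise, an internal state almost surely never ties with a leaf, so this is no restriction. For arbitrary noise and an arbitrary tie rule, Theorem 1 holds with $N\le Z$ in place of $N=Z$, and its conditional formula becomes an upper bound.

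The idea is that the final leaf is selected but never expanded. It can therefore stand on either side of our comparison, and its path minimum separates the expanded states from the rest. If the priorities on the optimal path are optimistic, this threshold is $V^*$.

**Theorem 1.** *Suppose that $\mathbb P(X_d<-c_d)\le\beta/D$ for $0\le d<D$, as is the case under (1). The event $G=\{m(l^*)=V^*\}$ has probability at least $1-\beta$. On $G$, Algorithm 1 returns $V^*$ and the optimal first action, and $N$ equals*

$$Z=KD+K\sum_{s\in\mathcal O}\mathbf 1\{m(s)\ge V^*\},$$

*a random variable whose expectation is exactly $F$. In particular, $\mathbb E[N\mathbf 1_G]\le F$ and*

$$\mathbb E[N\mid G]=KD+K\sum_{s\in\mathcal O}\mathbb P\big(m(s)\ge V^*\mid G\big).$$

**Relation to the original statement.** The original paper writes the cost claim as $\mathbb E[N]=F$. Its proof identifies $N$ with $Z$ on the event that every error is within its bonus, and then takes the mean of $Z$. That event is contained in $G$, so Theorem 1 gives the same identity and the same mean, on an event at least as large. Read as an unconditional equality, $\mathbb E[N]=F$ is false (Proposition 1).

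**Smaller bonuses.** The hypothesis of Theorem 1 is one-sided and has no factor $K^d$, and the proof does not use independence. For Gaussian noise of standard deviation $\sigma_d$, the bonus $c_d=\sigma_d\sqrt{2\ln(D/\beta)}$ suffices. The original bonus has an additional term $2d\ln K$ under the square root.

### 4.1 Adding a Policy Network

The policy network outputs the softmax, over the children of a state, of scores $U^\pi_r=V_r+X^\pi_r$. Here $X^\pi_r$ has the law of $X^\pi_{d(r)}$, and the policy errors are independent of the value errors. Choose $c_d$ as in (1) with $\beta/2$ in place of $\beta$. Choose $c^\pi_d$ so that

$$\mathbb P(|X^\pi_d|>c^\pi_d)\le\frac{\beta}{2DK^d}\qquad(1\le d\le D).$$

If the policy scores are exact at leaves, one may take $c^\pi_D=0$.

**Algorithm 2** (Anonymous, n.d.) changes only the expansion step. Order the children $r_1,\dots,r_K$ of $s$ by decreasing policy score. Evaluate and insert $r_1$ and $r_2$, together with each $r_i$, $i\ge3$, for which

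$$U^\pi_{r_1}-U^\pi_{r_{i-1}}\le2c^\pi_{d(s)+1}.$$

The left side is observable as a log-ratio of policy probabilities. Expanding $s$ now costs

$$b(s)=2+\sum_{k=2}^{K-1}\mathbf 1\big\{U^\pi_{r_1}-U^\pi_{r_k}\le2c^\pi_{d(s)+1}\big\}$$

calls. The next result corresponds to the original Theorem 2.

**Theorem 2.** *With probability at least $1-\beta$, Algorithm 2 returns $V^*$ and $N\le\sum_{d(s)<D}b(s)\mathbf 1\{m(s)\ge V^*\}$. The expectation of this bound is*

$$\sum_{d(s)<D}\Big(2+\sum_{k=2}^{K-1}\mathbb P\big(U^\pi_{r_1}-U^\pi_{r_k}\le2c^\pi_{d(s)+1}\big)\Big)\,\mathbb P\big(m(s)\ge V^*\big).$$

## 5 Approximate Search

Given a tolerance $\delta\ge0$, let $H$ be the least depth with $c_H\le\delta$. The approximate version of either algorithm stops when it first selects a state $s$ of depth $H$, and returns $U_s$. For Algorithm 1, assume (1) and put $b(s)=K$. For Algorithm 2, keep the choices of Section 4.1.

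**Theorem 3.** *For either algorithm, with probability at least $1-\beta$ the approximate version returns a number within $\delta$ of $V^*$ and $N\le\sum_{d(s)<H}b(s)\mathbf 1\{m(s)\ge V^*\}$. The expectation of this bound is*

$$\sum_{d(s)<H}\mathbb E[b(s)]\;\mathbb P\big(m(s)\ge V^*\big).$$

The states on the optimal path contribute at most $KH$ to this sum. The original Theorems 3 and 4 use the larger events $\{m(s)\ge V^*-c_H\}$, so their bounds follow, again on the good event.

## 6 The Constant Gap Model

In the original paper's constant gap model, $V_{l^*}=\eta>0$ and all other rewards are $0$. There are $(K-1)K^i$ states of depth $d$ whose path has exactly $i+1$ states off the optimal path. The event $G$ depends only on the errors along the optimal path. Theorem 1 and independence therefore give

$$\mathbb E[N\mid G]=KD+\sum_{d=1}^{D-1}\sum_{i=0}^{d-1}(K-1)\prod_{j=0}^{i}K\,\mathbb P(X_{d-j}+c_{d-j}\ge\eta).$$

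This is exactly the expression in Section 6.2 of the original paper.

The conditioning matters. Let $X_d\sim\mathcal N(0,\sigma_d^2)$ for $d<D$, where $(\sigma_d)_{d\ge0}$ is a fixed positive sequence with $\sigma_d=O(1/d)$. This includes both of the original noise models. Use the bonuses

$$c_d=\sigma_d\sqrt{2\ln(2DK^d/\beta)}\qquad(d<D),$$

which satisfy (1) by the Gaussian tail bound, as in the original Section 6.1.

**Proposition 1.** *Fix $K$, $\eta$, $\beta$ and $(\sigma_d)$. As $D\to\infty$, both $F$ and $\mathbb E[N\mid G]$ are at most $KD+D^{o(1)}$, whereas $\mathbb E[N]\ge K^D D^{-1-o(1)}$.*

One large underestimate near the root can hide the optimal leaf, and the search then works through most of the tree. Such runs are rare, but they dominate the unconditional mean.

## 7 Conclusion

The correctness and cost of A\*MCTS follow from one comparison of path minima. The comparison holds for any priorities on any finite tree, so it also covers pruning and early stopping. For exact search with a value network, only the optimal path needs optimistic estimates.

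## References

Anonymous. A\*MCTS: Search with theoretical guarantee using policy and value functions. Manuscript under double-blind review, n.d.

Rina Dechter and Judea Pearl. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, 32(3):505–536, 1985.

Alex Fukunaga. Expansion counts under standard A\* tie-breaking strategies on the final plateau. arXiv:2609.23293, 2026.

Peter E. Hart, Nils J. Nilsson, and Bertram Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics*, 4(2):100–107, 1968.

Nam Huyn, Rina Dechter, and Judea Pearl. Probabilistic analysis of the complexity of A\*. *Artificial Intelligence*, 15(3):241–254, 1980.

Erez Karpas and Carmel Domshlak. Optimal search with inadmissible heuristics. In *Proceedings of the 22nd International Conference on Automated Planning and Scheduling*, pp. 92–100, 2012.

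Judea Pearl. *Heuristics: Intelligent Search Strategies for Computer Problem Solving*. Addison-Wesley, 1984.

David Silver et al. Mastering the game of Go without human knowledge. *Nature*, 550:354–359, 2017.

## 8 Appendix

### 8.1 Proof of Theorem 1

*Proof.* If a state $u$ is never expanded, then in every round the first not yet expanded state on the path to $u$ is in the queue. Its priority is at least $m(u)$, so every selected state has priority at least $m(u)$. The ancestors of a selected state were themselves selected, and hence

$$m(s)\ge m(u)\qquad\text{whenever $s$ is selected and $u$ is never expanded.}\tag{3}$$

The tree is finite, so the search stops at some leaf $\lambda$. If $s=\lambda$ and $u$ is internal, the tie rule in the last round makes (3) strict.

Since $f(l^*)=V^*$, the event $G$ fails only if $X_t<-c_{d(t)}$ at one of the $D$ ancestors $t$ of $l^*$. This has probability at most $\beta$.

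Now suppose $G$ holds. Leaves are never expanded, so we may apply (3) three times.

- With $s=\lambda$ and $u=l^*$, it gives $V_\lambda\ge m(\lambda)\ge V^*$. Thus $\lambda=l^*$.
- With $u=l^*$, it gives $m(s)\ge V^*$ for every expanded state $s$.
- With $s=\lambda=l^*$, it gives $m(u)<V^*$ for every unexpanded internal state $u$.

The expanded states are therefore exactly the $D$ ancestors of $l^*$ and the states $s\in\mathcal O$ with $m(s)\ge V^*$. Each costs $K$ calls, so $N=Z$ on $G$. The statements about expectations follow from linearity and $Z\ge0$. ∎

Only the third application uses the tie rule. The first two give correctness and $N\le Z$ under any rule.

### 8.2 Proof of Theorems 2 and 3

*Proof.* We treat an arbitrary stopping depth $H\le D$ and show that the error is at most $c_H$. Theorem 2 is the case $H=D$.

Let $s^*$ be the state of depth $H$ on the optimal path. Consider the following conditions, the second for Algorithm 2 only.

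1. $X_t\ge-c_{d(t)}$ at every proper ancestor $t$ of $s^*$, and $|X_t|\le c_H$ at every state $t$ of depth $H$.
2. $|X^\pi_r|\le c^\pi_{d(r)}$ at every child $r$ of a proper ancestor of $s^*$.

Value errors vanish at depth $D$, so each condition can fail at no more than $D$ depths. Each depth contributes at most $\beta/D$ to the failure probability for Algorithm 1, and at most $\beta/(2D)$ per condition for Algorithm 2. The required conditions thus hold with probability at least $1-\beta$. Assume that they do.

Pruning keeps the path to $s^*$. Indeed, if its next state is a child $r_i$ of depth $d$ with $i\ge3$, then

$$U^\pi_{r_1}-U^\pi_{r_{i-1}}\le U^\pi_{r_1}-U^\pi_{r_i}\le V_{r_1}-V^*+2c^\pi_d\le2c^\pi_d.$$

With the noise fixed, the algorithm is best-first search on the pruned tree cut off at depth $H$. The proof of (3) applies to that tree unchanged. The state $s^*$ is never expanded, and condition 1 gives $m(s^*)\ge V^*$. By (3), every selected state has $m(s)\ge V^*$, which proves the bound on $N$. The final state $\lambda$ has depth $H$ and satisfies

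$$V^*-c_H\le f(\lambda)-c_H=U_\lambda\le V_\lambda+c_H\le V^*+c_H.$$

Finally, $b(s)$ depends only on policy errors and $m(s)$ only on value errors. The expectation of each term in the bound therefore factors as stated. ∎

### 8.3 Proof of Proposition 1

*Proof.* For the upper bounds, let $h$ be the largest depth in $\{1,\dots,D-1\}$ with $2c_h\ge\eta$, or $0$ if there is none. Since $\sigma_d=O(1/d)$, we have $h^2=O(h+\ln D)$, and so $h=O(\sqrt{\ln D})$. At most $2K^h=D^{o(1)}$ states have depth at most $h$.

If $s\in\mathcal O$ has depth $d>h$, then $m(s)\ge\eta$ forces $X_s\ge\eta-c_d>c_d$. By (1), the probabilities of these events sum to at most $\beta$. Hence $F\le KD+K(2K^h+\beta)$. Since $Z\ge KD$, we also have

$$\mathbb E[N\mid G]-KD=\mathbb E[Z-KD\mid G]\le\frac{F-KD}{1-\beta}\le D^{o(1)}.$$

For the lower bound, let $D\ge2$ and let $a$ be the state of depth $1$ on the optimal path. The standard normal distribution function satisfies $\ln\Phi(-x)\sim-x^2/2$ as $x\to\infty$, so

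$$\mathbb P(f(a)<0)=\Phi\Big(-\frac{\eta}{\sigma_1}-\sqrt{2\ln(2DK/\beta)}\Big)=D^{-1-o(1)}.$$

Independently of this event, with probability at least $1-\beta$ every internal state $t\ne a$ has $X_t>-c_{d(t)}$, and hence $f(t)>0$.

Suppose both events occur. Then $m(l^*)<0$ and all other rewards are $0$, so the final leaf has $m(\lambda)\le0$. Every internal state $u$ outside the subtree of $a$ has $m(u)>0$. Inequality (3) holds for every outcome of the noise, so all these states are expanded. There are $(K-1)K^{D-2}$ of them at depth $D-1$, each costing $K$ calls. Therefore

$$\mathbb E[N]\ge(1-\beta)\,D^{-1-o(1)}\,(K-1)K^{D-1}=K^DD^{-1-o(1)}.\qquad∎$$
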